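# Estimating Change by Convexity: A Short Proof for the Relativized Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test for change in a data stream compares two windows of data and must infer how far apart their generating distributions are. Ben-David, Gehrke and Kifer introduced the relativized discrepancy for this purpose and gave a distribution-free bound on the error of estimating it. We give a short, self-contained proof of that bound, with the stated constants, for all sample sizes and every VC-dimension $d\ge1$. The key fact is that the hyperbolic cosine of the discrepancy is jointly convex. A single symmetrization therefore handles both samples, both directions of deviation, and all sets. The proof also doubles the exponent in the bound.

## 1 Introduction

Suppose we monitor a family $\mathcal A$ of sets and want to know whether the probability of one of them has changed. A shift of a given size is more telling for a rare set than for a set of probability one half. The *relativized discrepancy* $\phi_{\mathcal A}$ of Ben-David, Gehrke and Kifer [2] weighs shifts accordingly.

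Their main guarantee [2, Theorem 3.4] is the following. Let $\mathcal A$ have finite VC-dimension $d$, and let $S_1,S_2$ be independent i.i.d. samples of sizes $m_1,m_2$ from arbitrary distributions $P_1,P_2$. Then for every $\epsilon>0$,

$$\Pr\big[\,|\phi_{\mathcal A}(S_1,S_2)-\phi_{\mathcal A}(P_1,P_2)|>\epsilon\,\big]\le (2m_1)^d e^{-m_1\epsilon^2/16}+(2m_2)^d e^{-m_2\epsilon^2/16}. \tag{1}$$

This controls false alarms when $P_1=P_2$, and missed changes when the distributions are far apart. The statement implicitly requires $d\ge1$ (see Section 2.3).

### 1.1 A Discussion of Known Proofs

The derivation in [2] has two ingredients. One is a triangle inequality for $\phi_{\mathcal A}$, proved by repeated differentiation. The other is a one-sample bound, quoted as a consequence of the relative deviation inequality of Anthony and Shawe-Taylor [1]. Most of the difficulty lies in the second. The proof in [1] needs a lower bound on the probability that a binomial variable exceeds its mean, whose proof is the subject of a separate paper [6]. The opposite tail needs a further argument [5].

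The simplest proof of relative deviation inequalities that we know is Portier's [11]. He replaces the binomial estimate by Jensen's inequality, applied to functions $x\mapsto\exp\big(\pm t(x-a)/\sqrt{x+a}\big)$. For the plus sign, convexity requires $t\sqrt a\ge7/9$, a threshold found by maximizing a ratio of derivatives. His proof accordingly has three parts: the upper tail, the lower tail for sets that meet the sample, and the lower tail for sets that miss it.

To reach $\phi_{\mathcal A}$ from there, one must still treat complements and prove the triangle inequality. Adding up the pieces then gives a multiple of the growth function at $2m_i$. For small $d$, this can exceed the prefactor in (1).

### 1.2 Our Contributions

We keep the use of Jensen's inequality, and make two changes.

First, we apply it to the hyperbolic cosine of the discrepancy. This function is convex in both arguments together, with no restriction on the parameters. The threshold disappears, and so do the separate cases for tails, empty intersections and complements. Convexity in the sample argument also reduces unequal sample sizes to equal ones in the same step.

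Second, we symmetrize both samples at once, for the same set $A$. No one-sample theorem is needed, and the exponent doubles. Taking a square root then gives the constants in (1).

The triangle inequality also follows from convexity, without differentiation. Beyond elementary properties of convex functions, the proof assumes only the inequalities of Jensen and Markov and the bounds $e^t/2\le\cosh t\le e^{t^2/2}$.

Section 2, with Appendices A and B, contains the entire proof of (1). Section 3 records a classical shortcut to the streaming theorems of [2]. We discuss related work in Section 4 and conclude in Section 5.

## 2 Estimating the Relativized Discrepancy

Let $\mathcal A$ be a nonempty family of measurable sets. We make the usual assumption that suprema over $\mathcal A$ are measurable. For a sample $S$, let $S(A)$ be the fraction of its entries that lie in $A$. We read $0/0$ as $0$.

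**Definition 1 (Relativized discrepancy [2]).** For $u,x,y\in[0,1]$, put

$$h(u)=\min\{u,1-u\},\qquad \psi(x,y)=\frac{|x-y|}{\sqrt{h\big(\frac{x+y}2\big)}}.$$

For distributions or samples $P,Q$, put

$$\psi_A(P,Q)=\psi(P(A),Q(A)),\qquad \phi_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}\psi_A(P,Q).$$

Since $|x-y|\le 2h(\frac{x+y}2)$, we have $\psi^2\le2|x-y|$. Hence $0\le\phi_{\mathcal A}\le\sqrt2$.

### 2.1 Technical preliminaries

We need two properties of $\psi$. They are proved in Appendix A.

**Lemma 2.1.**

(a) For every real $\lambda$, the function $\cosh(\lambda\psi(x,y))$ is convex on $[0,1]^2$.

(b) $\psi$ is a metric on $[0,1]$.

**Definition 2 (Growth function).** The *trace* of $A$ on points $z_1,\dots,z_n$ is the vector $(1_A(z_1),\dots,1_A(z_n))$. Let $\Pi_{\mathcal A}(n)$ be the largest number of traces that members of $\mathcal A$ leave on $n$ points. The *VC-dimension* of $\mathcal A$ is the supremum of those $n$ with $\Pi_{\mathcal A}(n)=2^n$.

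A weak form of Sauer's lemma [12] is enough for us. Appendix B gives the standard induction.

**Lemma 2.2.** If $\mathcal A$ has finite VC-dimension $d$, then $\Pi_{\mathcal A}(n)\le(n+1)^d$.

### 2.2 The Statistical Guarantee

All of the probabilistic work is in the next lemma. The theorem uses it with $k=2$.

**Lemma 2.3.** Let $S_1,\dots,S_k$ be independent i.i.d. samples from $P_1,\dots,P_k$, each of size at least $m\ge1$. For every real $\lambda$,

$$\mathbb E\sup_{A\in\mathcal A}\prod_{j=1}^k\cosh\big(\lambda\psi_A(S_j,P_j)\big)\le\Pi_{\mathcal A}(2km)\,e^{k\lambda^2/m}. \tag{2}$$

*Proof.* Let $U_j$ consist of the entries of $S_j$ at $m$ positions chosen uniformly without replacement. Let $V_j$ be a fresh sample of size $m$ from $P_j$. Make all these choices independently.

Given $S_1,\dots,S_k$, the $k$ pairs $(U_j(A),V_j(A))$ are independent, with means $(S_j(A),P_j(A))$. By Lemma 2.1(a), we may apply Jensen's inequality to each factor in (2). Multiplying, and using $\sup\mathbb E\le\mathbb E\sup$, we bound the left side of (2) by

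$$\mathbb E\sup_{A\in\mathcal A}\prod_{j=1}^k\cosh\big(\lambda\psi_A(U_j,V_j)\big). \tag{3}$$

Unconditionally, the entries $u_{ji}$ of $U_j$ and $v_{ji}$ of $V_j$ have law $P_j$, and all $2km$ entries are independent. Take independent uniform signs $\sigma_{ji}$, and exchange $u_{ji}$ with $v_{ji}$ whenever $\sigma_{ji}=-1$. This preserves the joint law, and hence the value of (3).

Now fix the $2km$ points and a set $A$. The exchanges do not alter $\mu_j=(U_j(A)+V_j(A))/2$. After them, the $j$th discrepancy is therefore

$$\Big|\sum_{i=1}^m\sigma_{ji}b_{ji}\Big|,\qquad\text{where}\quad b_{ji}=\frac{1_A(u_{ji})-1_A(v_{ji})}{m\sqrt{h(\mu_j)}}.$$

A pair with $b_{ji}\ne0$ uses one of the $2m\mu_j$ entries inside $A$ and one of the $2m(1-\mu_j)$ entries outside it. So there are at most $2m\,h(\mu_j)$ such pairs, and $\sum_i b_{ji}^2\le2/m$. Consequently,

$$\mathbb E_\sigma\prod_j\cosh\Big(\lambda\sum_i\sigma_{ji}b_{ji}\Big)=\prod_{j,i}\cosh(\lambda b_{ji})\le e^{k\lambda^2/m}.$$

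The numbers $b_{ji}$ depend on $A$ only through its trace on the fixed points. Bounding the supremum by a sum over at most $\Pi_{\mathcal A}(2km)$ traces proves (2). □

**Theorem 2.1.** Let $S_1,S_2$ be independent i.i.d. samples of sizes $m_1,m_2\ge1$ from $P_1,P_2$. Put $m=\min\{m_1,m_2\}$ and $\Delta=|\phi_{\mathcal A}(S_1,S_2)-\phi_{\mathcal A}(P_1,P_2)|$. For every $\epsilon>0$,

$$\Pr[\Delta>\epsilon]\le4\,\Pi_{\mathcal A}(4m)\,e^{-m\epsilon^2/8}. \tag{4}$$

If $\mathcal A$ has finite VC-dimension $d\ge1$, then

$$\Pr[\Delta>\epsilon]\le(2m)^d\,e^{-m\epsilon^2/16}. \tag{5}$$

The right side of (5) is one of the two terms in (1), so (1) follows.

*Proof.* By Lemma 2.1(b),

$$\Delta\le\sup_A|\psi_A(S_1,S_2)-\psi_A(P_1,P_2)|\le\sup_A\big[\psi_A(S_1,P_1)+\psi_A(S_2,P_2)\big]. \tag{6}$$

Take $k=2$ and $\lambda=m\epsilon/4$ in Lemma 2.3. If the right side of (6) exceeds $\epsilon$, then the supremum in (2) exceeds $e^{\lambda\epsilon}/4$. By Markov's inequality, this has probability at most

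$$4\,\Pi_{\mathcal A}(4m)\,e^{2\lambda^2/m-\lambda\epsilon}=4\,\Pi_{\mathcal A}(4m)\,e^{-m\epsilon^2/8}.$$

This proves (4).

For $m\ge5$, Lemma 2.2 gives $4\Pi_{\mathcal A}(4m)\le(16m+4)^d\le(2m)^{2d}$. A probability is at most its own square root, so (4) implies (5).

For $m\le4$, (5) is trivial. Either $\epsilon\ge\sqrt2$ and the event is empty, or the right side exceeds $2e^{-1/2}>1$. □

### 2.3 Remarks and Consequences

Nothing in this subsection is needed for Theorem 2.1.

**The condition $d\ge1$.** Inequality (1) can fail for a family consisting of a single set $A$. Take $P_1(A)=1/2$, $P_2(A)=0$ and $m_1=1$. The true discrepancy is $1$ and the empirical one is $0$ or $\sqrt2$, so $\Delta>0.4$ almost surely. Yet for $d=0$ and $\epsilon=0.4$, the right side of (1) tends to $e^{-0.01}<1$ as $m_2\to\infty$. Inequality (4) remains valid in this case.

**One distribution.** Let $S,S'$ be independent samples of size $n$ from $P$. Then

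$$\max\big\{\Pr[\phi_{\mathcal A}(S,P)>\epsilon],\ \Pr[\phi_{\mathcal A}(S,S')>\epsilon]\big\}\le2\,\Pi_{\mathcal A}(2n)\,e^{-n\epsilon^2/4}. \tag{7}$$

To see this, take $k=1$, $m=n$ and $\lambda=n\epsilon/2$, and apply Markov's inequality to (2) and to the bound proved for (3). These are versions of the auxiliary Theorems 3.2 and 3.3 of [2], with $2\Pi_{\mathcal A}(2n)$ in place of $(2n)^d$. For $d=1,2$ our prefactor can be the larger one. Our proof of (1) bypasses both statements.

**The statistic $\Xi_{\mathcal A}$.** Replacing $h(u)$ by $u(1-u)$ in Definition 1 gives the second statistic of [2], which is conjectured there to be a metric. Appendix A applies to this choice of $h$ as well. Thus $\Xi_{\mathcal A}$ is a metric whenever $\mathcal A$ separates distributions.

Since $u(1-u)\ge\frac12\min\{u,1-u\}$, the estimation error of $\Xi_{\mathcal A}$ is at most $\sqrt2$ times the right side of (6). The proof of (4) therefore gives

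$$\Pr\big[\,|\Xi_{\mathcal A}(S_1,S_2)-\Xi_{\mathcal A}(P_1,P_2)|>\epsilon\,\big]\le4\,\Pi_{\mathcal A}(4m)\,e^{-m\epsilon^2/16}.$$

## 3 Bounds for Real-Valued Streams

For real data, [2] also shows that alarm thresholds can be calibrated without knowing the generating distribution. These results follow from the classical quantile coupling. We claim no novelty for this argument; compare Noether's treatment of the Kolmogorov statistic [10].

Let $\mathcal A$ be the family of initial segments or the family of intervals. Let $K$ be the Wilcoxon, Kolmogorov–Smirnov, $\phi_{\mathcal A}$ or $\Xi_{\mathcal A}$ statistic. For $s=(s_1,\dots,s_n)$, let $F(s)$ be the maximum of $K$ over a fixed collection of pairs of windows.

**Theorem 3.1 ([2, Theorems 4.1–4.3]).** Let $s_1,\dots,s_n$ be i.i.d. with distribution function $G$, and let $R$ be a uniformly random permutation of $1,\dots,n$.

(a) If $G$ is continuous, then $F(s)$ and $F(R)$ have the same law.

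(b) If $G$ is arbitrary and $K$ is not the Wilcoxon statistic, then $\Pr[F(s)>c]\le\Pr[F(R)>c]$ for every $c$.

The proof is in Appendix C.

## 4 Related Work

Introducing a second sample and counting traces is the method of Vapnik and Chervonenkis [13]. The exchange argument in the second half of Lemma 2.3, with a denominator that the exchanges leave fixed, is standard for relative deviations [1, 5]. Comparing a sample with its subsamples through Jensen's inequality is a familiar device, related to Hoeffding's averaging arguments [9].

The closest work is Portier's [11]. The sequence of Markov's inequality, Jensen's inequality and random exchanges, applied to a normalized deviation, appears there. What we add is the jointly convex function that removes the case analysis, and the product over two samples that yields (1). Portier's two one-sided bounds have prefactors $\Pi_{\mathcal A}(2n)$ and $\frac32\Pi_{\mathcal A}(2n)$. Each is smaller than the prefactor in (7), but (7) covers the union of his two events.

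Convexity has other precedents here. Catoni [3] uses the hyperbolic cosine of a normalized difference between two samples. He also uses concavity of a variance term to average out the second sample. Hellström and Durisi [8] compare training and population losses through jointly convex functions.

The metric properties are not new as facts. Lemma 2.1(b) is proved in [2], and Hästö [7] studies weighted distances of this kind in general. For a single set, $\Xi_{\mathcal A}^2$ is twice the triangular discrimination between two Bernoulli laws. The square root of that quantity is a known metric (see [4, Section 5.4]).

## 5 Conclusions and Future Work

The estimation guarantee for the relativized discrepancy follows from one moment bound and a triangle inequality. Both rest on the concavity of the weight $h$. Bound (4) uses only the smaller window size, so it would be useful to quantify the gain from a much longer reference window. It also remains to find the best exponent in (4).

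## A Proof of Lemma 2.1

We use only that $h$ is concave and nonnegative on $[0,1]$ and positive on $(0,1)$.

*Proof of (a).* Completing the square gives

$$\psi(x,y)^2=\sup_{t\in\mathbb R}\Big\{2t(x-y)-t^2\,h\big(\tfrac{x+y}2\big)\Big\}.$$

This also holds at $(0,0)$ and $(1,1)$, where both sides vanish. Each function in braces is convex in $(x,y)$, so $\psi^2$ is convex. Finally,

$$\cosh(\lambda\psi)=\sum_{n\ge0}\frac{\lambda^{2n}(\psi^2)^n}{(2n)!}$$

is a nondecreasing convex function of $\psi^2\ge0$, and so is convex in $(x,y)$. □

*Proof of (b).* Only the inequality $\psi(x,z)\le\psi(x,y)+\psi(y,z)$ needs proof, and we may assume $x<z$. The function $\psi(x,\cdot)^2$ is convex, nonnegative and zero at $x$, so it is nondecreasing on $[x,1]$. This settles the case $y\ge z$. The case $y\le x$ is symmetric.

If $x<y<z$, then

$$\frac{x+z}2=\frac{y-x}{z-x}\cdot\frac{x+y}2+\frac{z-y}{z-x}\cdot\frac{y+z}2 .$$

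The function $h^{-1/2}$ is convex on $(0,1)$, being a decreasing convex function of a concave one. Apply it to this convex combination and multiply by $z-x$. The result is $\psi(x,z)\le\psi(x,y)+\psi(y,z)$. □

## B Proof of Lemma 2.2

We show by induction on $n$ that a set $T\subseteq\{0,1\}^n$ of VC-dimension at most $d$ has at most $(n+1)^d$ elements. If $n=0$ or $d=0$, it has at most one.

Otherwise, delete the last coordinate. Let $T'$ be the set of resulting vectors, and let $T''\subseteq T'$ consist of those with both extensions in $T$. Then $T'$ has VC-dimension at most $d$. The set $T''$ has VC-dimension at most $d-1$, because any coordinates it shatters, together with the last one, are shattered by $T$. Hence

$$|T|=|T'|+|T''|\le n^d+n^{d-1}\le(n+1)^d.\qquad\square$$

## C Proof of Theorem 3.1

Let $w_1,\dots,w_n$ be independent and uniform on $(0,1)$. We may take $R$ to be their vector of ranks, and $s_i=Q(w_i)$, where $Q(w)=\inf\{x:G(x)\ge w\}$. All four statistics depend only on the relative order of the data, so $F(w)=F(R)$.

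If $G$ is continuous, then $Q$ is strictly increasing, so $F(s)=F(w)$. This proves (a).

For any $G$, the function $Q$ is nondecreasing. The preimage under $Q$ of an interval or initial segment is therefore a set of the same kind. As there are finitely many points, the inclusion of endpoints is immaterial, and every trace of $\mathcal A$ on $s$ is also a trace on $w$. For a fixed pair of windows, each statistic in (b) maximizes a fixed function over these traces. Thus $F(s)\le F(w)$, which proves (b). □
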